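# THE KNOWN TREATMENT IN MULTISTAGE TRIALS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Each patient in a multistage trial receives one of two Bernoulli treatments, one of which has a known success rate. The number of patients may be random. Witmer (1986) proved that if its distribution yields a regular discount sequence, then some optimal strategy withholds the known treatment until the last stage.

A short proof is given. One telescoping inequality shows that every strategy has exactly the utility of a mixture of strategies of the required form. The proof needs no induction on the number of stages, no comparison of the two success rates, and no posterior distributions.

*AMS subject classifications.* Primary 62C10; secondary 62L05.
*Key words and phrases.* Multistage trial, regular discounting, randomized stopping.

**1. Introduction.** Suppose that a standard treatment and a new one are available for $N$ patients, and that the expected number of successes is to be maximized. The standard, treatment 1, succeeds with known probability $\theta_1$. Treatment 2 succeeds with probability $\theta_2$, which has an arbitrary prior distribution $\Pi$. Responses are independent given $\theta_2$. The number $N$ has distribution $Q$ on the positive integers and is independent of $\theta_2$ and the responses.

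Since nothing is learned from treatment 1, it is natural to postpone its use. When every response is seen before the next patient is treated, this was justified by Bradt, Johnson, and Karlin (1956) for known $N$, by Bellman (1956) for geometric discounting, and by Berry and Fristedt (1979) for all regular discount sequences. Witmer (1986, Theorems 7 and 8 and the Corollary) obtained the corresponding result for any fixed number of stages, and this is the result proved here. For related problems in stages see Clayton and Witmer (1988) and Cheng and Berry (1995).

Witmer's proof is the only one of the full theorem known to us. It treats $\theta_1\le E\theta_2$ by a value-of-information argument. It treats $\theta_1>E\theta_2$ by sorting the first stage and then, with the help of three lemmas, deleting the assignments of treatment 1 one at a time. Each case is carried beyond two stages by its own induction. We instead delete all these assignments at once, and replace each by a chance of switching permanently to treatment 1. The chances are chosen to leave the utility unchanged. The only inequality needed is that they add up to at most one.

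Several ingredients are borrowed. Moving later assignments forward, and using regularity to compare ratios of tail sums, are both in Witmer's proof. The reading of a delay as a random stopping is familiar, for geometric discounting, from proofs of the Gittins index theorem such as that of Varaiya, Walrand, and Buyukkoc (1985). Listing the responses to each treatment in advance is standard; see Lattimore and Szepesvári (2020, Section 4.6). What appears to be new is the choice of probabilities in Lemma 1 and the resulting identity in Theorem 1.

We now describe the strategies. Fix the number of stages $D\ge2$. At the start of each stage a strategy $\tau$ chooses the length of that stage and the treatments to be given in it, in order, using only the responses from earlier stages. As in Witmer (1986), a stage may be empty. Stage $D$ contains all remaining patients. The other stages are finite; this is no restriction, since an infinite stage can be made the last by inserting empty ones before it. We imagine $\tau$ run forever, with only the first $N$ patients counted. Its utility $u(\tau)$ is the expected number of successes among them.

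A *switching strategy* gives treatment 2 to the first $T$ patients and treatment 1 to all others, with no use of treatment 1 before stage $D$. Here $0\le T\le\infty$, and $T$ may depend on the responses.

Section 2 illustrates the construction and is not needed for the proof. Section 3 contains the inequality, and Section 4 the main result.

**2. A trial of known length.** The idea can be seen with three patients.

EXAMPLE 1. Let $N=3$ and $D=2$. In its first stage $\tau$ gives treatment 1 and then treatment 2. The third patient receives treatment 2 if that treatment succeeded, and treatment 1 otherwise. Compare $\tau$ with the following lottery among switching strategies.

- With probability $1/3$, use treatment 1 throughout.
- With probability $1/2$, try treatment 2 once, keep it after a success, and switch after a failure.
- With probability $1/6$, use treatment 2 throughout.

If the first use of treatment 2 would be a success, the lottery gives treatment 1 to $\frac13\cdot3=1$ patient on average. Otherwise it gives it to $\frac13\cdot3+\frac12\cdot2=2$ patients on average. These are exactly the numbers for $\tau$. The lottery and $\tau$ therefore have the same utility, whatever the success rates.

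**3. Discounting and regularity.** Put
$$\alpha_n=P(N\ge n),\qquad \gamma_n=\sum_{i\ge n}\alpha_i .$$
We assume that $\gamma_1=EN$ is finite. Otherwise the main result is trivial: either every strategy has utility zero, or using one treatment throughout has infinite utility.

Let $t_n$ be the treatment that $\tau$ gives to patient $n$, and let
$$W(\tau)=\sum_{n:\,t_n=1}\alpha_n$$
be its discounted use of treatment 1. Given $\theta_2$ and the earlier responses, patient $n$ is a success with probability $\theta_{t_n}$. Hence
$$u(\tau)=E\sum_n\alpha_n\theta_{t_n}=E\bigl[\theta_2\gamma_1+(\theta_1-\theta_2)W(\tau)\bigr].\tag{1}$$

DEFINITION (Berry and Fristedt, 1979). The sequence $(\alpha_n)$, and with it $Q$, is called *regular* when $\gamma_n\gamma_{n+2}\le\gamma_{n+1}^2$ for all $n\ge1$.

We read $0/0$ as $0$. Regularity then says that $r_n=\gamma_{n+1}/\gamma_n$ is nonincreasing.

LEMMA 1. *Let $Q$ be regular, let $0\le k_1\le k_2\le\cdots$ be a finite or infinite sequence of integers, and put*
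$$p_j=\frac{\alpha_{k_j+j}}{\gamma_{k_j+1}}.\tag{2}$$
*Then $\sum_jp_j\le1$.*

PROOF. Let $c_j=\gamma_{k_j+j}/\gamma_{k_j+1}$. For fixed $j$, the ratio $\gamma_{k+j+1}/\gamma_{k+1}=r_{k+1}\cdots r_{k+j}$ is nonincreasing in $k$. Its value at $k=k_j$ is $c_j-p_j$, and its value at $k=k_{j+1}$ is $c_{j+1}$. Thus
$$p_j\le c_j-c_{j+1},$$
where $c_{j+1}$ is taken to be $0$ if $k_j$ is the last term. Summing gives $\sum_jp_j\le c_1\le1$. □

COMMENT. The lemma fails for every nonregular $Q$. If $r_{m+1}>r_m$, then the sequence $m-1,m,m,\ldots$ gives $\sum_jp_j=1-r_m+r_{m+1}>1$.

**4. Trials with a regular distribution of length.** Let $X_i$ be the response to the $i$th use of treatment 2, and $Y_j$ the response to the $j$th use of treatment 1. Regard the sequences $X$ and $Y$ as drawn in advance, so that $Y$ is independent of $(\theta_2,X)$. Let $V$ be uniform on $(0,1)$ and independent of everything else.

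THEOREM 1. *Let $Q$ be regular. For every $D$-stage strategy $\tau$ there are $D$-stage switching strategies $\sigma_{y,v}$, indexed by the values of $(Y,V)$, such that*
$$u(\tau)=E\,u(\sigma_{Y,V}).\tag{3}$$

PROOF. Fix $y$ and $v$, and run $\tau$ on the responses $(X,y)$. Let $k_j$ be the number of assignments of treatment 2 that precede the $j$th assignment of treatment 1. The latter goes to patient $k_j+j$, so
$$W(\tau)=\sum_j\alpha_{k_j+j}.$$
Define $p_j$ by (2). If there is a $j$ with $p_1+\cdots+p_j\ge v$, take the least one, call the $j$th assignment of treatment 1 the *signal*, and set $T=k_j$. Otherwise set $T=\infty$.

Let $\sigma_{y,v}$ give treatment 2 to the first $T$ patients and treatment 1 to the rest. For $d<D$, its stage $d$ consists of those assignments of treatment 2 in stage $d$ of $\tau$ that do not come after the signal. Its stage $D$ contains all remaining patients.

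This is a legitimate $D$-stage strategy. If the signal has not occurred before stage $d$, then $\sigma_{y,v}$ enters that stage having seen the same $X_i$ as $\tau$. Together with the constant $y$, these determine all of stage $d$ of $\tau$. So they determine whether and where the signal occurs in it and, when $d=D$, the value of $T$. Once the signal has occurred, $T$ is known and no further information is needed. By construction treatment 1 appears only in stage $D$, so $\sigma_{y,v}$ is a switching strategy.

Now hold $X$ and $y$ fixed and average over $v$. By Lemma 1, the $j$th assignment of treatment 1 is the signal with probability exactly $p_j$, and in that case $W(\sigma_{y,v})=\gamma_{k_j+1}$. If there is no signal, then $W(\sigma_{y,v})=0$. Therefore
$$\int_0^1W(\sigma_{y,v})\,dv=\sum_jp_j\gamma_{k_j+1}=\sum_j\alpha_{k_j+j}=W(\tau).$$
Substitute this in (1). Since $(Y,V)$ is independent of $(\theta_2,X)$ and $0\le W\le\gamma_1$, Fubini's theorem gives (3). □

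COMMENT. The mixture does not depend on $\Pi$. It thus matches the expected number of successes of $\tau$ at every value of $\theta_2$ simultaneously.

The main result follows by applying Theorem 1 to an optimal strategy. For completeness we include the usual diagonal argument that one exists; compare Berry and Fristedt (1979, Lemma 1.1) and Witmer (1986, Theorem 3).

THEOREM 2. *If $Q$ is regular, then for all $D\ge2$, $\theta_1$, and $\Pi$, some switching strategy is optimal among all $D$-stage strategies.*

PROOF. Choose strategies $\tau^i$ whose utilities tend to the supremum. For each $n$ and each string of $n-1$ responses, record the treatment that $\tau^i$ gives to patient $n$ and whether a stage ends with that patient. There are countably many records, each with four possible values, so along a subsequence every record is eventually constant.

In the limit, at most $D-1$ stages end along any history, and each record depends only on responses from completed stages. Indeed, a violation would involve finitely many records and so would be shared by some $\tau^i$. The limit, padded with empty stages if necessary, is therefore a $D$-stage strategy $\tau$. For each $n$ it agrees on the first $n$ patients with all late members of the subsequence, so their utilities differ from $u(\tau)$ by at most $\gamma_{n+1}$. Since $\gamma_{n+1}\to0$, $\tau$ is optimal.

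By (3), $u(\sigma_{y,v})\ge u(\tau)$ for some $(y,v)$, and this switching strategy is optimal. □

Following Witmer, let $K1^*$ be the least number of first-stage assignments of treatment 1 made by an optimal strategy. A switching strategy makes none before stage $D$, so Theorem 2 gives his result in full.

COROLLARY (Witmer, 1986). *Let $Q$ be regular and $D\ge2$. For every $\theta_1$ and $\Pi$ there is an optimal strategy that does not use treatment 1 before the last stage. In particular, $K1^*=0$.*
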